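# Dimension-Free Linear Convergence for Matérn Gaussian Process Inference on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Gaussian process (GP) inference requires solving a dense kernel system that is often badly conditioned. Convergence guarantees for sketch-and-project avoid the condition number only along the leading eigenvectors and at moderate accuracy. Guarantees based on the geometry of the inputs typically degrade exponentially with their dimension. For Matérn kernels of any fixed smoothness $\nu$, we give a stochastic solver that halves the expected squared error of the entire solution every $\tilde O(n)$ iterations. This holds for arbitrary inputs in any dimension $d$ and any noise level, provided the system is nonsingular. The iteration count does not depend on $d$, and the condition number enters only through logarithms. For $\nu\le 2$ the solver takes $\tilde O(n^2d\log(1/\epsilon))$ time and $\tilde O(nd)$ memory. For larger $\nu$ the factor $d$ becomes $d^{\lceil\nu\rceil-1}$. A variant based on fast matrix multiplication has running time exponent $2$ even when $d$ is a small power of $n$, for example $d\le n^{0.32}$ for Matérn-3/2. This exponent is optimal under the Orthogonal Vectors conjecture. All bounds count operations in exact arithmetic.

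## 1 Introduction

GP regression with $n$ observations comes down to solving $(K+\lambda I)w=y$, where $K$ is the kernel matrix and $\lambda$ is the noise variance. At large scale $K$ cannot be stored. The natural unit of cost is then a *pass*, that is, one evaluation of all its entries.

Rathore et al. (2025) showed that sketch-and-project performs very well in this setting. Under polynomial spectral decay, they proved that it estimates the top $\ell$ spectral components of the posterior mean in time $\tilde O((n^2+n\ell^2)/\epsilon)$, regardless of conditioning. Their rate for the whole solution depends on the smallest eigenvalue of $K+\lambda I$. So do the best general bounds obtained since (Dereziński and Sidford, 2025).

These analyses use only the spectrum of $K$. Methods that also use the positions of the inputs can remove ill-conditioning, but at a cost exponential in the dimension $d$ (Schäfer et al., 2021). The Matérn benchmarks of Rathore et al. have $\nu\in\{3/2,5/2\}$ and $d$ between $9$ and $90$. We therefore ask whether geometry can remove the condition number at no cost in the dimension.

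For the convergence rate, it can. We fix the smoothness $\nu$, work in exact arithmetic, and prove the following.

1. We construct a multiscale preconditioner for arbitrary inputs. Its quality is polylogarithmic in $n$ and the condition number, and independent of $d$ (Theorem 3.1).
2. We give a matrix-free solver that reaches accuracy $\epsilon$ in $\tilde O(n\log(1/\epsilon))$ iterations (Theorem 3.2). For $\nu\le2$ its cost is that of polylogarithmically many passes, and its memory is nearly linear in the size of the data. For $\lambda>0$ it also yields posterior samples without random features (Corollary 3.3).
3. When $d$ is at most a small power of $n$, we remove the dimension from the running time too (Theorem 4.1). The resulting exponent is conditionally optimal (Proposition 4.2).

## 2 GP Inference with Matérn Kernels

Let $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$. We consider kernels of the form

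$$k(x,x')=\kappa(\|x-x'\|^2)=\int_0^\infty e^{-\|x-x'\|^2/(2s^2)}\,d\pi(s).\tag{1}$$

**Standing assumption.** The probability measure $\pi$ has, on $(0,1]$, a density between $c_1s^{2\nu-1}$ and $c_2s^{2\nu-1}$, for fixed $\nu,c_1,c_2>0$.

The Matérn-$\nu$ kernel is the case where $s^2$ has the Gamma distribution with shape and rate $\nu$. Lengthscales, including one per coordinate, are absorbed by rescaling the inputs. Set

$$p=\lceil\nu\rceil-1,\qquad J=\binom{d+p}{p}=\Theta(d^p).$$

We count exact real operations. Drawing a random scalar, or evaluating $\kappa$ or one of its first $2p$ derivatives, has unit cost. The constant $C$ and the constants in $O(\cdot)$ depend only on $\nu,c_1,c_2$ unless stated otherwise.

Let $\lambda\ge0$, suppose $K_\lambda=K+\lambda I$ is nonsingular, and put $w_\star=K_\lambda^{-1}y$. Write $G_s$ for the Gaussian kernel matrix of width $s$, so that $K=\int G_s\,d\pi(s)$.

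Let $q_X$ be the smallest distance between two inputs. For $s\le s_X:=\min\{1,q_X/\sqrt{2\log 2n}\}$, diagonal dominance gives $G_s\succeq I/2$. Hence

$$\mu:=\lambda+\frac{c_1}{4\nu}s_X^{2\nu}\quad\text{satisfies}\quad\lambda\le\mu\le\lambda_{\min}(K_\lambda).$$

Conversely, the closest pair shows that $\lambda_{\min}(K_\lambda)\le\lambda+1-\kappa(q_X^2)\le\lambda+Cq_X^{\min\{\nu,1\}}$. Therefore

$$L:=\log\big(3n(1+1/\mu)\big)=O\big(\log(n\,\mathrm{cond}(K_\lambda))\big).$$

The notation $\tilde O$ hides powers of $L$.

### 2.1 Posterior means and samples

With a zero-mean prior, the posterior mean is $m_n(\cdot)=k(\cdot,X)w_\star$. If $f$ is a prior sample and $g\sim\mathcal N(0,I)$ is independent of it, then

$$f_n(X_*)=f(X_*)+k(X_*,X)K_\lambda^{-1}\big(y-f(X)-\sqrt\lambda\,g\big)\tag{2}$$

is a posterior sample at the test points $X_*$ (Wilson et al., 2021).

### 2.2 Limits of spectral guarantees

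The linear rate of Rathore et al. with blocksize $2b$ is governed by $\phi(b,n)=\frac1b\sum_{i>b}\lambda_i/\lambda_n$, where the $\lambda_i$ are the eigenvalues of $K_\lambda$. This quantity is unbounded for Matérn matrices. For example, take $\lambda=0$ and let the inputs form $n/2$ tight, well-separated pairs. Half of the eigenvalues are of order one and the rest are arbitrarily small, so $\phi(b,n)$ is arbitrarily large for every $b\le n/4$.

Taking differences repairs this example. General inputs can contain nested clusters and nearly degenerate configurations at every scale, and the next section handles all of them at once.

## 3 Multiscale Preconditioning for GP Inference

We cover the data at each scale by slightly overlapping cells and attach a random polynomial to each cell. A point that lies in several cells is duplicated. This keeps the model a forest, so it can be inverted quickly. Proofs appear in Appendix B.

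### 3.1 The preconditioner

**Cells.** Let $r_j=2^{-j}$, and let $H=O(L)$ be the least positive integer with $r_H^{2\nu}\le\mu$. Put $\bar\zeta=\log(25nH)$ and $\tau=1/(H(\bar\zeta+1))$. For $j\in[H]$ and $z\in[n]$, draw independent standard exponential variables $\zeta_{j,z}$. Define scores and candidate sets by

$$a_{j,z}(x)=\|x-x_z\|^2-\frac{r_j^2\,\zeta_{j,z}}{\bar\zeta+1},\qquad C_j(i)=\Big\{z: a_{j,z}(x_i)\le\min_{z'}a_{j,z'}(x_i)+\tau r_j^2\Big\}.$$

A *copy* of $i$ is a pair $(i,\mathbf z)$ with $\mathbf z\in C_1(i)\times\dots\times C_H(i)$. Let $m$ be the total number of copies. We redraw until $m\le6n$ and all $\zeta_{j,z}\le\bar\zeta$. The matrix $E\in\{0,1\}^{m\times n}$ sends the value at $i$ to each copy of $i$.

A *cell* of level $j$ is a sequence $Q=(z_1,\dots,z_j)$ for which

$$I_Q=\{i: z_l\in C_l(i)\text{ for all }l\le j\}$$

is nonempty. Its size is $n_Q=|I_Q|$, its center is $x_Q=x_{z_j}$, and its radius is $r_Q=r_j$. Its parent $Q^-$ is obtained by deleting $z_j$. At each level, $\sum_Qn_Q\le m$. We use the local coordinates $u_{Q,i}=(x_i-x_Q)/r_Q$.

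**Polynomials.** Fix a basis $P_1,\dots,P_J$ of the polynomials of degree at most $p$ such that

$$\sum_{k}P_k(u)P_k(u')=\Lambda(u,u'):=\sum_{2h+b\le p}\|u\|^{2h}\|u'\|^{2h}\langle u,u'\rangle^b.$$

We obtain it from the Cholesky factor of the coefficient matrix of $\Lambda$ in the monomial basis.

Define $B_Q\in\mathbb R^{m\times J}$ as follows. Row $(i,\mathbf z)$ equals $r_Q^\nu n_Q^{-1/2}(P_k(u_{Q,i}))_{k\le J}$ if $\mathbf z$ begins with $Q$, and is zero otherwise. Set

$$W=\big[\sqrt\mu\,I_m,\ (B_Q)_Q\big],\qquad\Sigma=WW^T,\qquad N=E^T\Sigma^{-1}E.$$

The preconditioner is $N$. The columns of $W$ fall into *blocks* $e$: a single column for each copy, and $J$ columns for each cell.

**Local pieces of the kernel.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\varphi(x)=k(\cdot,x)$. Define $\Phi:\mathbb R^n\to\mathcal H\oplus\mathbb R^n$ by $\Phi\mathbf e_i=(\varphi(x_i),\sqrt\lambda\,\mathbf e_i)$, so that $\Phi^*\Phi=K_\lambda$.

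Let $\mathsf T_Q$ be the $\mathcal H$-valued Taylor polynomial of $\varphi$ of degree $p$ at $x_Q$. At level one, set $\mathsf T_{Q^-}=0$. Define a linear map $\mathcal A_e$ for each block by

$$\mathsf T_Q(x_Q+r_Qu)-\mathsf T_{Q^-}(x_Q+r_Qu)=\frac{r_Q^\nu}{\sqrt{n_Q}}\sum_kP_k(u)\,\mathcal A_Q\mathbf e_k,\qquad\mathcal A_{i,\mathbf z}=\frac{\Phi\mathbf e_i-\mathsf T_{\mathbf z}(x_i)}{\sqrt\mu}.\tag{3}$$

Write $\mathcal Ac=\sum_e\mathcal A_ec_e$.

**Theorem 3.1 (Dimension-free preconditioning).** *Under the standing assumption, the following hold for every $d$, all inputs, and every $\lambda\ge0$ with $K_\lambda$ nonsingular.*

*(a) $K_\lambda^{-1}\preceq\alpha N$, where $\alpha=CL^{2+5\nu}$.*

*(b) $\Phi E^T=\mathcal AW^T$ and $\|\mathcal A_e\|^2\le b_e$, where $b_{i,\mathbf z}=CL$ and $b_Q=CLn_Q$. In particular, $S:=\sum_eb_e=O(L^2n)$.*

*(c) Suppose $J\le n$. The cells, and a square matrix $F$ with $F\Sigma F^T=I$, can be built in expected time $\tilde O(n^2d+nJ^2)$ with memory $\tilde O(n(d+J))$. If pairwise distances are given, the term $n^2d$ becomes $n^2+nd$. Products with $F$, $W$ and their transposes cost $\tilde O(nJ)$. Computing $\Phi^*\mathcal A_ec_e$ costs $O(n(d+J))$.*

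### 3.2 Fast convergence over the whole space

Applying $N$ is cheap, but recomputing the residual after a step would take a full pass. Algorithm 1 instead updates the residual from one sampled block. The tracked residual drifts away from the true one, and restarting removes the drift.

> **Algorithm 1.** One epoch for $K_\lambda w=y$
>
> Set $w_0=0$, $\rho_0=y$, $\eta=1/(8S)$ and $T=\lceil64\alpha S\rceil$.
>
> For $t=0,\dots,T-1$:
> 1. Compute $c=W^T\Sigma^{-1}E\rho_t$ and $w_{t+1}=w_t+\eta N\rho_t$.
> 2. Sample a block $e$ with probability $b_e/S$.
> 3. Set $\rho_{t+1}=\rho_t-\eta(S/b_e)\,\Phi^*\mathcal A_ec_e$.
>
> Return $\bar w=\frac1T\sum_{t<T}w_t$.

The full solver starts from $\hat w=0$. It repeatedly runs an epoch on the exact residual $y-K_\lambda\hat w$ and adds the result to $\hat w$.

**Theorem 3.2 (Dimension-free linear convergence).** *In the setting of Theorem 3.1, let $y\in\mathbb R^n$ and $\epsilon\in(0,1/2)$. After $O(nL^{4+5\nu}\log(1/\epsilon))$ iterations, the solver satisfies*

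$$\mathbb E\|\hat w-w_\star\|_{K_\lambda}^2\le\epsilon^2\|w_\star\|_{K_\lambda}^2.$$

*A vector with this guarantee can be computed in expected time $\tilde O(n^2(d+J)\log(1/\epsilon))$ with memory $\tilde O(n(d+J))$.*

Since $\|k(\cdot,X)\hat w-m_n\|_{\mathcal H}\le\|\hat w-w_\star\|_{K_\lambda}$, the theorem controls every spectral component and every prediction. For Matérn-1/2 and Matérn-3/2 we have $J\le d+1$, so an epoch costs $\tilde O(n^2d)$. One pass with standard arithmetic already costs $\Theta(n^2d)$. For Matérn-5/2, an epoch costs $\tilde O(n^2d^2)$.

**Corollary 3.3 (Posterior inference).** *Suppose also that $\lambda>0$ and that $X_*$ has at most $n$ points. We can compute vectors $\hat m$ and $\hat f$, with $\hat f$ coupled to an exact posterior sample, such that*

$$\mathbb E\|\hat m-m_n(X_*)\|^2+\mathbb E\|\hat f-f_n(X_*)\|^2\le\epsilon^2(1+\|y\|^2).$$

*The expected time is $n^2(d+J)$ and the memory is $n(d+J)$, both up to powers of $\log(n(1+1/\lambda)/\epsilon)$.*

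## 4 Removing the Dimension from the Running Time

### 4.1 Batching and recursive preconditioning

Algorithm 1 treats one block at a time. When many blocks are treated together, their interactions become rectangular matrix products. A recursive chain of Nyström approximations arranges the work into batches of this kind.

Let $\omega_\gamma$ be the exponent of multiplying an $n\times n^\gamma$ matrix by an $n^\gamma\times n$ matrix. It is known that $\omega_\gamma=2$ for $\gamma\le0.32$ (Vassilevska Williams et al., 2024).

**Theorem 4.1.** *In the setting of Theorem 3.2, fix $\gamma\in(0,1/2]$ and $\xi>0$. Suppose that*

$$d^{\max\{1,\,2p-1\}}\le n^\gamma.$$

*There is an algorithm with expected time $\tilde O(n^{\omega_\gamma+\xi}\log(1/\epsilon))$ whose output satisfies $\|\hat w-w_\star\|_{K_\lambda}\le\epsilon\|w_\star\|_{K_\lambda}$ with probability at least $0.99$. The constants may depend on $\gamma$ and $\xi$.*

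The exponent is $2$ for Matérn-3/2 when $d\le n^{0.32}$, and for Matérn-5/2 when $d\le n^{0.1}$. For $\nu\le2$ and $d\le\sqrt n$, it equals the exponent of the rectangular product used to compute the pairwise distances. This algorithm stores $K$.

A reduction in the style of Backurs et al. (2017) gives a matching lower bound. In the Orthogonal Vectors problem, we are given two sets with a total of $n$ vectors in $\{0,1\}^D$, and must decide whether some vector of the first is orthogonal to some vector of the second. It is conjectured to have no $n^{2-c}\,\mathrm{poly}(D)$ algorithm for any $c>0$.

**Proposition 4.2.** *Fix a Matérn kernel and $c\in(0,1)$. Suppose that, on all inputs, the guarantee of Theorem 4.1 can be met in time $n^{2-c}\,\mathrm{poly}(d,L,\log(1/\epsilon))$. Then Orthogonal Vectors has a randomized $n^{2-c}\,\mathrm{poly}(D,\log n)$ algorithm in the same model of computation.*

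### 4.2 Theory and practice

The powers of $L$ are large and have not been optimized. We do not analyze rounding errors, and we make no claim about practical speed. The RBF kernel is not covered, because its mixing measure has no mass at small scales.

## 5 Conclusion

For Matérn kernels of fixed smoothness, the geometry of the inputs reduces the effect of ill-conditioning to logarithmic factors. This holds for every dataset, with a convergence rate independent of the dimension. Open problems include a finite-precision analysis, an $\tilde O(n^2d)$ bound for $\nu>2$ in every dimension, and a comparable result for the RBF kernel.

## Appendix A. Related Work

### A.1 Solvers for general matrices

Rathore et al. (2025) build on the analysis of sketch-and-project by Dereziński and Yang (2024). Dereziński and Sidford (2025) solve positive definite systems in time $\tilde O(n^2\sqrt{\bar\kappa}+k^\omega)$, where $\bar\kappa$ is a power mean of $\lambda_i/\lambda_n$ over $i>k$. On the example in Section 2.2, these bounds do not improve on $n^\omega$. Kelner (2026) obtains nearly quadratic time for sparse systems, but that bound is cubic for dense ones.

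Lemma B.4 adapts the regularized preconditioning chains of Dereziński and Sidford. It uses Nyström sampling in the manner of El Alaoui and Mahoney (2015) and Musco and Musco (2017).

### A.2 Low-dimensional methods

Schäfer et al. (2021) compute approximate Cholesky factors in time $O(n\log^{2d}(n/\epsilon))$ for Green's functions of elliptic boundary value problems. Their constants depend on $d$ and on how evenly the points are spread. Fourier methods (Greengard et al., 2022) and multipole methods with Vecchia preconditioning (Geoga and O'Neil, 2026) are also designed for small $d$.

### A.3 Multiscale models and extension theory

Tree-structured covariances are classical (Katzfuss, 2017), and duplicating points in overlapping trees is due to Irving et al. (1997). The exponential shifts come from Miller et al. (2013). The factorization of $\Sigma$ follows Ambikasaran et al. (2014).

Gluing local polynomials is Whitney's method. Its dependence on the dimension was studied by Chang (2015) and Carruth et al. (2021), and Lee and Naor (2005) used random partitions for extension.

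Our main estimate is a localized, polynomially weighted form of Vybíral's (2020) inequality $\Gamma\circ\Gamma\succeq\frac1n\mathbf 1\mathbf 1^T$ for correlation matrices. Structured products with derivative kernels appear in de Roos et al. (2021) and Ament and Gomes (2022). Sampling through shifted solves follows Hale et al. (2008) and Pleiss et al. (2020).

## Appendix B. Proofs of the Main Results

### B.1 Outline of the argument

For Theorem 3.1(a), we must glue the local polynomials into a function of small kernel norm. Bounding this norm by an integral over $\mathbb R^d$ would lose a factor exponential in $d$. But only the values at the data matter. We write them as $\langle\psi_i,T\psi_i\rangle$, where $\psi_i$ is the square root of a Gaussian density. The required norm is then at most the Frobenius norm of $T$. A cell contributes $O(n_Q)$ to its square, in any dimension.

For part (b), each cell carries $J$ derivatives, so the Frobenius norm of $\mathcal A_Q$ grows with $d$. Isotropy keeps its operator norm bounded. Algorithm 1 samples whole blocks, so only the operator norm enters its analysis.

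Throughout, set

$$\delta=\frac{\min\{1,\mu\}}{3n},\qquad R^2=48\tau^{-2}\log(nH/\delta)=O(L^5),\qquad\sigma_j=r_j/R.$$

### B.2 Properties of the cells

**Lemma B.1.** *Each draw is accepted with probability at least $1/2$. For an accepted draw:*

*(i) $\|x_i-x_z\|\le r_j$ for all $z\in C_j(i)$.*

*(ii) If $g\sim\mathcal N(0,I_d)$, then with probability at least $1-\delta/H$, every minimizer of $z\mapsto a_{j,z}(x_i+\sigma_jg)$ lies in $C_j(i)$.*

*Proof.* Condition on all shifts except $\zeta_{j,z}$. There is a threshold $t$ such that $z$ minimizes the score at $x_i$ exactly when $\zeta_{j,z}\ge t$. It is a candidate exactly when $\zeta_{j,z}\ge t-1/H$. The second event is at most $e^{1/H}$ times as likely as the first. Summing over $z$ gives $\mathbb E|C_j(i)|\le e^{1/H}$. The levels are independent, so $\mathbb Em\le en$. A draw is therefore rejected with probability at most $e/6+1/25<1/2$.

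The minimum score at $x_i$ is at most $a_{j,i}(x_i)\le0$. Thus a candidate satisfies $\|x_i-x_z\|^2\le(\tau+\bar\zeta/(\bar\zeta+1))r_j^2\le r_j^2$, which is (i).

For (ii), let $z_\star$ minimize the score at $x_i$, and let $z\notin C_j(i)$ have score gap $\beta>\tau r_j^2$. Then $\|x_i-x_z\|^2\le\beta+r_j^2$, so

$$\|x_z-x_{z_\star}\|^2\le2\beta+4r_j^2\le6\beta/\tau.$$

At the perturbed point the gap is $\beta+2\sigma_j\langle g,x_{z_\star}-x_z\rangle$. It is nonpositive with probability at most

$$\exp\big(-\beta\tau/(48\sigma_j^2)\big)\le\exp(-\tau^2R^2/48)=\delta/(nH).$$

A union bound over $z$ finishes the proof. ∎

### B.3 The preconditioner dominates the inverse

**Lemma B.2 (Polynomial multipliers).** *Let $Q$ be a cell, and let $\psi_i$, $i\in I_Q$, be vectors whose Gram matrix is the restriction of $G_s$ to $I_Q$. Suppose $r_Q^2/s^2\ge\log(n/\delta)$. For $P=\sum_kc_kP_k$, there is an operator $T$ such that, with $h=C\sqrt{n_Q}\,\|c\|$,*

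$$\|T\|_F\le h,\qquad\|T\psi_i-P(u_{Q,i})\psi_i\|\le\sqrt\delta\,h,\qquad|P(u_{Q,i})|\le h\qquad(i\in I_Q).$$

*Proof.* Write $u_i=u_{Q,i}$, so $\|u_i\|\le1$. Let $U$ and $\Gamma$ be the Gram matrices of the $u_i$ and the $\psi_i$. Put $\Gamma_\delta=\Gamma+\delta I$ and $t=r_Q^2/s^2\ge1$. Expand $\Gamma=\sum_{q\ge0}\Gamma^{(q)}$, where

$$\Gamma^{(q)}_{ii'}=e^{-t\|u_i\|^2/2}\,e^{-t\|u_{i'}\|^2/2}\,\frac{t^q\langle u_i,u_{i'}\rangle^q}{q!}.$$

These matrices are positive semidefinite, and $U\circ\Gamma=\sum_q(q/t)\Gamma^{(q)}$.

The terms with $q\le8t$ sum to at most $8\Gamma$. The sum of the remaining terms has diagonal entries at most $\Pr[\mathrm{Poisson}(t)\ge7t]\le e^{-t}\le\delta/n$, so it is at most $\delta I$. Hence

$$U\circ\Gamma_\delta\preceq8\Gamma+2\delta I\preceq8\Gamma_\delta.$$

For $a\in[d]$, define the commuting matrices $Y_a=\Gamma_\delta^{1/2}\,\mathrm{diag}((u_i)_a)\,\Gamma_\delta^{-1/2}$. The last display says that $\sum_aY_a^TY_a\preceq8I$. For a word $\mathbf a\in[d]^b$, let $Y_{\mathbf a}$ be the corresponding product. By induction, $\sum_{\mathbf a}Y_{\mathbf a}^TY_{\mathbf a}\preceq8^bI$. This has two consequences:

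$$\Big\|\sum_{\mathbf a}v_{\mathbf a}Y_{\mathbf a}\Big\|\le8^{b/2}\|v\|,\qquad\Big\|\sum_{\mathbf a}Y_{\mathbf a}Y_{\mathbf a}\Big\|_F\le8^b\sqrt{n_Q}.$$

The first is Cauchy–Schwarz. For the second, write the sum as a block row times a block column. The row has Frobenius norm at most $(8^bn_Q)^{1/2}$, and the column has operator norm at most $8^{b/2}$.

By the definition of $\Lambda$, we can write $P(u)=\sum_{2l+b\le p}\|u\|^{2l}\langle v^{l,b},u^{\otimes b}\rangle$ with $\sum\|v^{l,b}\|^2\le\|c\|^2$. The first bound handles the tensor factors and the second handles the radial factors. Thus $\|P(Y)\|_F\le h$. The numbers $P(u_i)$ are the eigenvalues of $P(Y)$, so they are at most $h$ in absolute value.

Let $\Psi$ have columns $\psi_i$. Then $O=\Psi\Gamma_\delta^{-1/2}$ is a contraction. Take $T=OP(Y)O^*$, so that $\|T\|_F\le h$. Since $\Psi^*\psi_i=(\Gamma_\delta-\delta I)\mathbf e_i$,

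$$T\psi_i=P(u_i)\psi_i-\delta\,OP(Y)\Gamma_\delta^{-1/2}\mathbf e_i.$$

The last term has norm at most $\sqrt\delta\,h$. ∎

**Lemma B.3 (One width against a range of widths).** *For $s_0\in[\sigma,2\sigma]$,*

$$G_{s_0}\preceq\frac{CL^2}{\sigma}\int_\sigma^{2\sigma}G_s\,ds+\delta I.$$

*Proof.* For a unit vector $w$, let

$$f(t)=\sum_{i,i'}w_iw_{i'}\,e^{-t\|x_i-x_{i'}\|^2/(8\sigma^2)}.$$

Then $w^TG_sw=f(4\sigma^2/s^2)$, and $f\ge0$ on $[1,4]$. Also $f$ is entire, with $|f|\le n$ on $\operatorname{Re}t\ge0$. By Cauchy's estimates, its Taylor polynomial $f_D$ of degree $D$ at $5/2$ has error at most $\beta=3n(3/5)^D$ on $[1,4]$.

Markov's polynomial inequality gives $\max|f_D'|\le\frac23D^2\max|f_D|$ on this interval. So $|f_D|$ is at least half its maximum on a subinterval of length $3/(4D^2)$. Its maximum is therefore at most $8D^2$ times its average, and

$$\max_{[1,4]}f\le\frac{8D^2}3\int_1^4f(t)\,dt+(8D^2+1)\beta.$$

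Some $D=O(L)$ makes the last term at most $\delta$. Finally, $|dt/ds|\le8/\sigma$. ∎

**Proof of Theorem 3.1(a).** We construct a matrix $\Theta$ with

$$\Theta E=I,\qquad\Theta\Sigma\Theta^T\preceq\alpha K_\lambda.\tag{4}$$

This suffices, by the standard fictitious space argument:

$$K_\lambda^{-1}\preceq\alpha(\Theta\Sigma\Theta^T)^{-1}=\alpha E^T\Theta^T(\Theta\Sigma\Theta^T)^{-1}\Theta E\preceq\alpha E^T\Sigma^{-1}E.$$

The algorithm never computes $\Theta$.

*Step 1: a partition of unity.* Given $i$, draw independent standard Gaussian vectors $g_1,\dots,g_H$. Let $\hat z_l$ minimize $a_{l,z}(x_i+\sigma_lg_l)$, breaking ties by index. Let $\Theta_{i,(i,\mathbf z)}$ be the probability that $\hat{\mathbf z}=\mathbf z$, conditional on $\hat z_l\in C_l(i)$ for all $l$. All other entries are zero. Then $\Theta E=I$ and $\Theta\Theta^T\preceq I$.

Fix a level $j$. In Steps 1–3, $Q$ ranges over cells of this level. Let $\theta_Q(i)$ be the unconditional probability that $(\hat z_1,\dots,\hat z_j)=Q$, and let $\tilde\theta_Q(i)$ be the conditional one. Write $Q\ni i$ when $i\in I_Q$. By independence and Lemma B.1(ii),

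$$\tilde\theta_Q(i)\ge\theta_Q(i)\ \text{ for }Q\ni i,\qquad\sum_{Q\ni i}\tilde\theta_Q(i)=1,\qquad\sum_{Q\ni i}\theta_Q(i)\ge1-\delta.\tag{5}$$

*Step 2: square roots of densities.* Let $\psi_i\in L^2((\mathbb R^d)^j)$ be the square root of the density of $(x_i+\sigma_lg_l)_{l\le j}$. Then

$$\langle\psi_i,\psi_{i'}\rangle=\prod_{l\le j}e^{-\|x_i-x_{i'}\|^2/(8\sigma_l^2)}=(G_{s_j})_{ii'},\qquad\text{where }\sqrt3\,\sigma_j\le s_j\le2\sigma_j.$$

Let $\Pi_Q$ be multiplication by the indicator of the event that the labels equal $Q$. These projections are mutually orthogonal, and $\|\Pi_Q\psi_i\|^2=\theta_Q(i)$.

*Step 3: one level.* Take vectors $c_Q$ with $\sum_Q\|c_Q\|^2=1$. Put $P^Q=n_Q^{-1/2}\sum_k(c_Q)_kP_k$ and $v=r_j^{-\nu}\sum_Q\Theta B_Qc_Q$. Then

$$v_i=\sum_{Q\ni i}\tilde\theta_Q(i)\,P^Q(u_{Q,i}).$$

Lemma B.2 applies, since $r_j^2/s_j^2\ge R^2/4$. It gives operators $T_Q$ for the polynomials $P^Q$, with bounds $h_Q$ satisfying $\sum_Qh_Q^2\le C$.

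Let $T=\sum_Q\Pi_QT_Q$. The summands have orthogonal ranges, so $\|T\|_F\le C$. Moreover,

$$\begin{aligned}\langle\psi_i,T\psi_i\rangle-v_i={}&\sum_{Q\ni i}\big\langle\Pi_Q\psi_i,\ T_Q\psi_i-P^Q(u_{Q,i})\psi_i\big\rangle+\sum_{Q\not\ni i}\langle\Pi_Q\psi_i,T_Q\psi_i\rangle\\&+\sum_{Q\ni i}\big(\theta_Q(i)-\tilde\theta_Q(i)\big)P^Q(u_{Q,i}).\end{aligned}$$

The three sums are bounded in absolute value by

$$\sqrt\delta\sum_{Q\ni i}\sqrt{\theta_Q(i)}\,h_Q,\qquad\sum_{Q\not\ni i}\sqrt{\theta_Q(i)}\,h_Q,\qquad\delta\max_Qh_Q.$$

By Cauchy–Schwarz and (5), each is at most $C\sqrt\delta$. Next, for any $w\in\mathbb R^n$,

$$\Big|\sum_iw_i\langle\psi_i,T\psi_i\rangle\Big|\le\|T\|_F\,\Big\|\sum_iw_i\psi_i\psi_i^*\Big\|_F\le C\big(w^T(G_{s_j}\circ G_{s_j})w\big)^{1/2}.$$

Since $G_{s_j}\circ G_{s_j}=G_{s_j/\sqrt2}$, we obtain $(w^Tv)^2\le Cw^T(G_{s_j/\sqrt2}+n\delta I)w$. Maximizing over the $c_Q$ gives

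$$\sum_Q\Theta B_QB_Q^T\Theta^T\preceq Cr_j^{2\nu}\big(G_{s_j/\sqrt2}+n\delta I\big).$$

*Step 4: all levels.* We have $s_j/\sqrt2\in[\sigma_j,2\sigma_j]\subset(0,1]$. By Lemma B.3 and the lower bound on the density of $\pi$, the right side above is at most

$$CL^2R^{2\nu}\int_{\sigma_j}^{2\sigma_j}G_s\,d\pi(s)+Cr_j^{2\nu}\mu I.$$

These intervals have disjoint interiors. Summing over $j$ and adding $\mu\Theta\Theta^T$ yields

$$\Theta\Sigma\Theta^T\preceq CL^2R^{2\nu}K+C\mu I\preceq CL^{2+5\nu}K_\lambda.$$

This is (4). ∎

### B.4 Norms and costs of the local pieces

Let $s\sim\pi$ and $g\sim\mathcal N(0,I_d)$ be independent. The map sending $\varphi(x)$ to the random variable $e^{\mathrm i\langle g,x\rangle/s}$ is an isometry. Since $p<\nu$, we have $\mathbb Es^{-2p}<\infty$, so $\varphi$ has $p$ derivatives. Write $\mathsf T_z$ for its Taylor polynomial of degree $p$ at $z\in\mathbb R^d$.

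The Taylor remainder of $e^{\mathrm it}$ is at most $2\min\{|t|^p,|t|^{p+1}\}$. Thus, for $\|x-z\|\le4r_j$ and $j\le H$,

$$\|\varphi(x)-\mathsf T_z(x)\|^2\le C\int\min\{(r_j/s)^{2p},(r_j/s)^{2p+2}\}\,d\pi(s)\le CLr_j^{2\nu}.\tag{6}$$

For the last step, use $p<\nu$ on $s\le r_j$, and $(r_j/s)^{2p+2}\le(r_j/s)^{2\nu}$ on $s>r_j$. This bound holds in every dimension.

Next let $\Delta=z-z'$. Expanding $\kappa(\|\Delta+u-u'\|^2)$ shows that $\langle\mathsf T_z(z+u),\mathsf T_{z'}(z'+u')\rangle$ is a linear combination of the $O(1)$ terms

$$\kappa^{(q)}(\|\Delta\|^2)\ \langle\Delta,u\rangle^a\|u\|^{2h}\ \langle u,u'\rangle^b\ \langle\Delta,u'\rangle^{a'}\|u'\|^{2h'}.\tag{7}$$

Here $a+2h+b\le p$, $a'+2h'+b\le p$, and $q=a+h+b+a'+h'$. The coefficients depend only on these exponents. When $\Delta=0$, the terms with $q>p$ are absent, because each contains a factor $\Delta$. This follows by expanding under the integral in (1). We may therefore set $\kappa^{(q)}(0)=0$ for $q>p$.

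**Proof of Theorem 3.1(b).** Summing (3) over the prefixes of $\mathbf z$ telescopes, and gives $\Phi E^T=\mathcal AW^T$. For a copy, (6) gives

$$\|\mathcal A_{i,\mathbf z}\|^2\le(\lambda+CLr_H^{2\nu})/\mu\le CL.$$

For a cell $Q$, let $\mathbf p(u)$ be the left side of the first equation in (3). By Lemma B.1(i), $\|x_Q-x_{Q^-}\|\le3r_Q$. So (6) gives $\|\mathbf p(u)\|^2\le CLr_Q^{2\nu}$ for $\|u\|\le1$. At level one the same bound follows from (6) and $\|\varphi(x)\|=1$.

Let $v$ be a unit vector parallel to $x_Q-x_{Q^-}$, chosen arbitrarily if this vector is zero or undefined. By (7), the function $\Xi(u,u')=\langle\mathbf p(u),\mathbf p(u')\rangle$ is a linear combination of the terms

$$\langle v,u\rangle^a\|u\|^{2h}\,\langle u,u'\rangle^b\,\langle v,u'\rangle^{a'}\|u'\|^{2h'},\tag{8}$$

with the same constraints on the exponents. Its coefficients depend on $\pi$, $r_Q$ and the distance between the centers, but not on $d$.

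We may therefore bound the coefficients in dimension three. There the five quantities $\langle v,u\rangle$, $\langle v,u'\rangle$, $\|u\|^2$, $\|u'\|^2$, $\langle u,u'\rangle$ range over a set with nonempty interior, so the functions (8) are linearly independent. We have $|\Xi|\le CLr_Q^{2\nu}$ on the unit balls. By equivalence of norms, each coefficient is $O(Lr_Q^{2\nu})$.

Return to dimension $d$. Given $c\in\mathbb R^J$, let $\ell$ be the linear functional on polynomials with $\ell(P_k)=c_k$. Then

$$\|c\|^2=(\ell\otimes\ell)\Lambda=\sum_{2h+b\le p}\big\|\ell(\|u\|^{2h}u^{\otimes b})\big\|^2.$$

By Cauchy–Schwarz, the value of $\ell\otimes\ell$ on (8) has absolute value at most

$$\big\|\ell(\|u\|^{2h}u^{\otimes(a+b)})\big\|\cdot\big\|\ell(\|u\|^{2h'}u^{\otimes(a'+b)})\big\|\le\|c\|^2.$$

Hence $\|\mathcal A_Qc\|^2=n_Qr_Q^{-2\nu}(\ell\otimes\ell)\Xi\le CLn_Q\|c\|^2$. Finally, $S\le CLm(H+1)=O(L^2n)$. ∎

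**Proof of Theorem 3.1(c).** *Cells.* We find the candidate sets one point at a time, abandoning a draw as soon as the number of copies exceeds $6n$. This uses $O(n^2H)$ distance evaluations per draw, and at most two draws in expectation.

*Polynomials.* The coefficient matrix of $\Lambda$ couples two monomials only if their exponent vectors agree modulo $2$. There are $O(d^o)$ parity classes with $o$ odd coordinates, each of size $O(d^{(p-o)/2})$. So the Cholesky factor and its inverse have $O(J)$ nonzero entries, and they can be computed in time $O(J^{3/2})$. Translating or rescaling the variable costs $O(d+J)$, since each monomial expands into at most $2^p$ monomials.

*Evaluation.* Call $\ell(\mathsf T_z(z+\cdot))\in\mathcal H$ a *jet at $z$*, where $\ell$ is a functional on polynomials. By (3), $\mathcal A_ec_e$ is a sum of at most two jets at data points and at most one noise coordinate. This representation takes $O(d+J)$ operations to compute. By (7) with $u'=0$, evaluating a jet at one input also takes $O(d+J)$ operations.

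*Factorization.* Start with $F_{H+1}=\mu^{-1/2}I$. Suppose that $F_{j+1}$ is block diagonal over the cells of level $j$, and that

$$F_{j+1}\Big(\mu I+\sum_{\mathrm{level}(Q)>j}B_QB_Q^T\Big)F_{j+1}^T=I.$$

For $Q$ of level $j$, the matrix $U_Q=F_{j+1}B_Q$ is supported on the copies below $Q$. On these rows, take a thin QR factorization $U_Q=O_QR_Q$ and a Cholesky factorization $I+R_QR_Q^T=D_QD_Q^T$. The matrix $S_Q=I+O_Q(D_Q^{-1}-I)O_Q^T$ satisfies $S_Q(I+U_QU_Q^T)S_Q^T=I$.

Set $F_j=\mathrm{diag}(S_Q)F_{j+1}$, and finally $F=F_1$. Each level takes $O(mJ)$ to store and apply, and $O(mJ^2H)$ to build. The matrix $W$ has $O(mJH)$ nonzero entries. ∎

### B.5 Convergence and posterior inference

**Proof of Theorem 3.2.** Consider one epoch. For the analysis, define

$$h_0=0,\qquad h_{t+1}=h_t+\eta(S/b_e)\mathcal A_ec_e,\qquad h_\star=\Phi w_\star.$$

Then $\rho_t=\Phi^*(h_\star-h_t)$. Put $q_t=\rho_t^TN\rho_t$, which equals $\|c\|^2$ at step $t$. Let $\mathbb E_t$ denote expectation conditional on the past. Theorem 3.1(b) gives

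$$\mathbb E_t[h_{t+1}-h_t]=\eta\mathcal Ac=\eta\Phi N\rho_t,\qquad\mathbb E_t\|h_{t+1}-h_t\|^2\le\eta^2Sq_t.$$

Therefore

$$\mathbb E_t\|h_{t+1}-h_\star\|^2\le\|h_t-h_\star\|^2-(2\eta-\eta^2S)q_t.$$

Since $\eta S\le1$, summing yields $\eta\sum_t\mathbb Eq_t\le\|h_\star\|^2$. The drift $h_t-\Phi w_t$ is a martingale, so

$$\mathbb E\|h_t-\Phi w_t\|^2\le\eta^2S\sum_{t'<t}\mathbb Eq_{t'}\le\tfrac18\|h_\star\|^2.$$

The projection of $h_t-h_\star$ onto the range of $\Phi$ has squared norm $\rho_t^TK_\lambda^{-1}\rho_t$. By Theorem 3.1(a), this is at most $\alpha q_t$. The vector $\Phi(w_t-w_\star)$ lies in that range, so

$$\|w_t-w_\star\|_{K_\lambda}^2\le2\alpha q_t+2\|h_t-\Phi w_t\|^2.$$

Averaging over $t$ and using convexity,

$$\mathbb E\|\bar w-w_\star\|_{K_\lambda}^2\le\Big(\frac{2\alpha}{\eta T}+\frac14\Big)\|h_\star\|^2\le\frac12\|w_\star\|_{K_\lambda}^2.$$

Thus $\lceil2\log_2(1/\epsilon)\rceil$ epochs suffice. Each has $T=O(nL^{4+5\nu})$ iterations and one exact residual computation.

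If $J\le n$, Theorem 3.1(c) gives the stated time and memory. If $J>n$, a Cholesky factorization of $K_\lambda$ already meets both bounds. ∎

**Proof of Corollary 3.3.** The mean needs one solve. For the sample, let $K'$ be the kernel matrix on $X$ and $X_*$ together, and let $g'$ be a standard Gaussian vector. Then $K'^{1/2}g'$ is an exact prior sample. For $\beta\in(0,1)$, we have $\|(K'+\beta I)^{1/2}-K'^{1/2}\|\le\sqrt\beta$.

Use the identity

$$\sqrt x=\frac{2x}\pi\int_{\mathbb R}\frac{e^t\,dt}{x+e^{2t}}=\frac{\sqrt x}\pi\int_{\mathbb R}\operatorname{sech}\big(t-\tfrac12\log x\big)\,dt,$$

where $\pi$ is now the usual constant. By Poisson summation, the trapezoidal rule with step $h\le1$ has relative error $O(e^{-\pi^2/h})$, uniformly in $x$. The tails decay exponentially. So $O(\log^2(n/\beta))$ nodes with $|t|=O(\log(n/\beta))$ give relative error $\beta$ on $[\beta,2n+\beta]$.

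Each node requires one solve with $K'+(\beta+e^{2t})I$, to which Theorem 3.2 applies. Substitute the resulting approximate prior sample into (2) and solve once more.

The map from the prior sample to (2) is affine, with Lipschitz constant polynomial in $n$ and $1/\lambda$. It therefore suffices to choose first $\beta$, and then the solver tolerance, inverse polynomial in $n(1+1/\lambda)/\epsilon$. ∎

### B.6 The batched solver

Constants in this subsection may depend on $\gamma$ and $\xi$.

**Lemma B.4.** *Let $A\succeq0$ be a block matrix with known bounds $b_e\ge\max\{1,\|A_{ee}\|\}$. Call $M=\sum_eb_e$ its size. Fix $\chi\ge1/2$ and $\xi>0$. Suppose that:*

- *each block has dimension at most $\min\{D_0,M\}$;*
- *for $k_2\le k_1$, every submatrix of $k_1\times k_2$ or $k_2\times k_1$ blocks can be applied to a vector in time $O(D_0k_1k_2^\chi)$.*

*Let $\|V\|\le1$. For $M$ above a constant, with probability $0.99$ we can construct a symmetric $Z$ such that*

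$$\tfrac12(VAV^T+I)^{-1}\preceq Z\preceq(VAV^T+I)^{-1}.$$

*Constructing and applying $Z$ costs $O(D_0M^{1+\chi+\xi})$ operations and $O(M^{1/2+\xi})$ products with $V$ and $V^T$.*

*Proof.* Keep $M$ and $\varrho=M^\xi$ fixed. We treat all problems of size at most $M'\le M$ by induction on $M'$. Let $t_l=\varrho^l$, and let $l_\star\ge1$ be the first index with $t_{l_\star}\ge M'$. Note that $l_\star=O(1)$.

*Sampling.* For $1\le l<l_\star$, write $t=t_l$. Include each block in a set $\mathcal S$ independently, with probability $p_e=\min\{1,Cb_e\log M/t\}$. Let $D$ scale block $e\in\mathcal S$ by $p_e^{-1/2}$.

Write $A=\Psi^T\Psi$ with $\Psi$ square, and put $\Gamma=\Psi\Psi^T$ and $\hat\Gamma=\sum_{e\in\mathcal S}\Psi_e\Psi_e^T/p_e$. We use the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite matrices of order $n'$, each of norm at most $\beta$, with total mean $I$, is at least $I/2$ except with probability $n'e^{-1/(8\beta)}$.

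Apply it to $\hat\Gamma+tI$ conjugated by $(\Gamma+tI)^{-1/2}$, splitting the deterministic terms into small pieces. Together with the scalar Chernoff bound, this shows that, with probability $1-O(M^{-2})$,

$$\hat\Gamma+tI\succeq\tfrac12(\Gamma+tI),\qquad|\mathcal S|=O(M'\log M/t).$$

On this event,

$$0\preceq A-A_{:\mathcal S}D(DA_{\mathcal{SS}}D+tI)^{-1}DA_{\mathcal S:}=t\Psi^T(\hat\Gamma+tI)^{-1}\Psi\preceq2tI.$$

The matrix $DA_{\mathcal{SS}}D/t$ has block bounds $\max\{1,b_e/t\}$, so its size is at most $M_l'=CM'\log M/t$. It inherits the bound on multiplication time. By induction with $V=I$, we obtain an operator between $\frac12$ and $1$ times $(DA_{\mathcal{SS}}D+tI)^{-1}$. Substituting it for this inverse gives a matrix $\tilde A_l$ with

$$\tfrac12A-t_lI\preceq\tilde A_l\preceq A.$$

The choice $\tilde A_{l_\star}=0$ satisfies the same bounds, because $\|A\|\le M'$. The recursion has constant depth and constant branching, so all sampling events hold together with probability $0.99$.

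*The chain.* Put $B_0=VAV^T+I$, and $B_l=V\tilde A_lV^T+2t_lI$ for $l\ge1$. Then

$$\tfrac12(VAV^T+2t_lI)\preceq B_l\preceq VAV^T+2t_lI\qquad(l\ge1).$$

So consecutive matrices have relative condition number $O(\varrho)$, with known spectral bounds.

Start from the scalar matrix $Z_{l_\star}=B_{l_\star}^{-1}$. Given $Z_{l+1}$, Chebyshev iteration provides a polynomial $q$ of degree $O(\sqrt\varrho)$ such that $Z_l=q(Z_{l+1}B_l)Z_{l+1}$ lies between $\frac12B_l^{-1}$ and $B_l^{-1}$. This matrix is symmetric. Take $Z=Z_0$.

*Cost.* One application of $Z$ applies $B_l$ at most $O(\sqrt{\varrho t_l})$ times for each $l<l_\star$. This gives the stated number of products with $V$. The remaining cost $\mathcal T$ satisfies

$$\mathcal T(M')\le C\sqrt\varrho\,D_0M'^{1+\chi}+C\sum_{1\le l<l_\star}\sqrt{\varrho t_l}\,\Big(D_0M'(M_l')^\chi+\mathcal T(M_l')\Big).$$

We claim that $\mathcal T(M')\le\varrho D_0M'^{1+\chi}$. Since $\chi\ge1/2$, the nonrecursive terms total $O(\sqrt\varrho\,D_0M'^{1+\chi}\log^\chi M)$. By induction, and since $t_l\ge\varrho$, the recursive terms total $O(\sqrt\varrho\,D_0M'^{1+\chi}\log^{1+\chi}M)$. The claim follows for large $M$. ∎

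**Proof of Theorem 4.1.** Problems with bounded $n$ are solved directly. Otherwise, compute the pairwise distances and $K$ in time $O(n^{\omega_\gamma+\xi})$. Since $J=O(\sqrt n)$, the preconditioner takes a further $\tilde O(n^2)$ time to build.

We apply Lemma B.4 with $A=\alpha\mathcal A^*\mathcal A$, $V=FW$, and $M=\alpha S$. Here $VV^T=I$ and $n\le M=\tilde O(n)$. We first verify the bound on multiplication time. Put $D=d^{\max\{1,2p-1\}}\le M^\gamma$.

Multiplying by a block submatrix of $A$ reduces to the following task, with $O(D)$ extra work per block. Given jets $\ell_z$ at source points $z$, compute the Taylor polynomial of their sum at each target point $z'$.

Use (7) and expand $\Delta=z-z'$. Factors involving only $(z,u)$ can be absorbed into $\ell_z$. Factors involving only $(z',u')$ can be multiplied in at the end. Both steps cost $O(D)$ per point. There remain $O(1)$ sums of the form

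$$\sum_z\kappa^{(q)}(\|z-z'\|^2)\ \ell_z\big(\langle z',u\rangle^a\langle u',u\rangle^b\big)\ \langle z,u'\rangle^{a'},\qquad a+b\le p,\quad a'+b\le p.$$

- If $b\ge1$, multiply the matrix of values $\kappa^{(q)}$ by the matrix with rows $\ell_z(u^{\otimes(a+b)})\otimes z^{\otimes a'}$. The latter has at most $d^{2p-1}$ columns. Then contract each output row with $z'^{\otimes a}$.
- If $b=0$, compute the scalars $\ell_z(\langle z',u\rangle^a)$ by a product of inner dimension $d^a$. Multiply entrywise by $\kappa^{(q)}$, and then by the matrix with rows $z^{\otimes a'}$.

Each matrix product has dimensions $O(k_1)$, $O(k_2)$ and at most $M^\gamma$, in some order. Split it into $O((k_1/k_2)(M/k_2)^\gamma)$ products with dimensions $k_2,k_2,\lceil k_2^\gamma\rceil$. The exponent of matrix multiplication is invariant under permuting the three dimensions, so each of these costs $O(k_2^{\omega_\gamma+\xi})$.

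Thus Lemma B.4 applies with $D_0=O(M^\gamma)$ and $\chi=\omega_\gamma-1-\gamma+\xi\ge1/2$. One application of $Z$ costs

$$O(M^{\omega_\gamma+2\xi})+\tilde O(M^{1/2+\xi}nJ)=\tilde O(n^{\omega_\gamma+2\xi}).$$

Let $G=\sqrt\alpha\,E^TF^T$. Theorem 3.1 gives $G^TK_\lambda G=VAV^T$ and $GG^T=\alpha N\succeq K_\lambda^{-1}$. The identity

$$G(G^TK_\lambda G+I)^{-1}G^T=\big(K_\lambda+(GG^T)^{-1}\big)^{-1}$$

then shows that $\frac14K_\lambda^{-1}\preceq GZG^T\preceq K_\lambda^{-1}$. So each step $w\leftarrow w+GZG^T(y-K_\lambda w)$ reduces the $K_\lambda$-norm of the error by a factor of at most $3/4$. Take $O(\log(1/\epsilon))$ steps from $w=0$, and replace $\xi$ by $\xi/2$. ∎

### B.7 The lower bound

**Proof of Proposition 4.2.** Map each vector $a$ of the first set to $t(a,\mathbf 1-a,0)$, and each vector $b$ of the second to $t(-b,0,\mathbf 1-b)$. The distance between these points is $t\sqrt{2D+2\langle a,b\rangle}$.

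The Matérn kernel decreases with the distance $r$ and is asymptotic to a multiple of $r^{\nu-1/2}e^{-\sqrt{2\nu}\,r}$. Take $t=C\sqrt D\log n$. Orthogonal pairs then have a common kernel value $k_0\ge e^{-O(D\log n)}$, and all other pairs from different sets have value at most $k_0/(4n^2)$.

Let $y_1,y_2$ be the indicator vectors of the two sets. Then $y_1^TKy_2\ge k_0$ if an orthogonal pair exists, and $y_1^TKy_2\le k_0/4$ otherwise.

Take $\lambda=8n^3/k_0$, $y=y_2$ and $\epsilon=k_0/(8n\lambda)$. We have $y_1^Ty_2=0$, $\|K\|\le n$, and

$$K_\lambda^{-1}=\lambda^{-1}I-\lambda^{-2}K+\lambda^{-2}K^2K_\lambda^{-1}.$$

Also $\|\hat w-w_\star\|\le\epsilon\sqrt n/\lambda$. Therefore

$$\big|\lambda^2y_1^T\hat w+y_1^TKy_2\big|\le n^3/\lambda+\epsilon n\lambda=k_0/4,$$

which separates the two cases. Here $d=3D$, $L=O(\log n)$ and $\log(1/\epsilon)=O(D\log n)$. ∎
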